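# A Short Proof of Exact and Robust Recovery for Plug-and-Play Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods regularize an inverse problem by means of a denoiser. For a symmetric linear denoiser $W$, Gavaskar, Athalye and Chaudhury showed that exact recovery from $m$ Gaussian measurements has a sharp threshold at $m=\operatorname{rank}(W)$. They also gave explicit sample sizes for exact and robust recovery from Gaussian or Rademacher measurements. We give short, self-contained proofs of all these theorems. The main step is that a matrix which distorts one vector of a subspace distorts a whole ball of vectors, so a single random test vector can replace the usual covering argument. We use no net, union bound, entropy inequality or quoted concentration theorem. The resulting guarantee is also stronger: the sample size loses a logarithmic factor, and the error bound loses the term measuring the distance from the signal to the range of $W$.

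## 1. Introduction

In compressed sensing, a signal $\xi\in\mathbb R^n$ must be estimated from
$$b=A\xi+\eta,$$
where $A$ is a known $m\times n$ matrix and $\eta$ is noise. When $m<n$, this calls for prior information. PnP methods supply it by running a proximal algorithm with a denoiser in place of the proximal map [2].

Suppose the denoiser is $x\mapsto Wx$, where $W$ is symmetric with spectrum in $[0,1]$. Write $\mathcal R(W)$ for its range, $r$ for its rank and $W^\dagger$ for its pseudoinverse, and set
$$J(x)=x^\top(I-W)W^\dagger x .$$
The denoiser is then the proximal map of the function equal to $J/2$ on $\mathcal R(W)$ and $+\infty$ elsewhere [3]. This fact, which our proofs do not need, led Gavaskar, Athalye and Chaudhury [1] to two questions.

**(i) Exact recovery.** When is $\xi$ the only solution of
$$\text{minimize } J(x)\quad\text{subject to}\quad Ax=A\xi,\ \ x\in\mathcal R(W)\,?\tag{$\mathrm P_0$}$$

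**(ii) Robust recovery.** For $\delta\ge0$, how far from $\xi$ are the solutions of
$$\text{minimize } J(x)\quad\text{subject to}\quad \|Ax-b\|\le\delta,\ \ x\in\mathcal R(W)\,?\tag{$\mathrm P_\delta$}$$

They answered both for random $A$. Their quantitative results rest on two imported estimates: a Johnson–Lindenstrauss inequality for one vector, and its extension to a subspace by a covering argument.

In this paper, we prove all four recovery theorems of [1] from first principles, with the same or better constants. There are three simplifications.

- The Gaussian failure theorem and the Gaussian success theorem both follow from one statement about injectivity.
- Robust recovery takes one line once we work in $\mathcal R(W)+\operatorname{span}(\xi)$, which contains every possible error vector.
- To pass from one vector to a subspace, we draw one random point from a ball and estimate in two ways the probability that $A$ distorts it.

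Throughout, $\|\cdot\|$ is the Euclidean norm, and $W$ and $\xi$ are fixed. A random pair $(W,\xi)$ independent of $A$ is handled by conditioning. Nothing is assumed about $\eta$, which may depend on $A$.

Section 2 contains the statements and Section 3 the proofs. Section 4 evaluates the bounds, and Section 5 compares the argument with earlier ones and credits its sources.

## 2. Exact and Robust Recovery

We call $A$ *Gaussian* if the entries of $\sqrt m\,A$ are independent standard normal variables, and *Rademacher* if they are independent uniform signs. As in [1], *subgaussian* means one of these two. Other distributions are treated in Section 5.2.

The first two theorems locate the threshold for Gaussian measurements. They are Theorems 2.1 and 2.3 of [1].

**Theorem 2.1.** *Let $A$ be Gaussian and $m<r$. If $\xi\in\mathcal R(W)$ and $W\xi\ne\xi$, then almost surely $\xi$ is not a minimizer of $(\mathrm P_0)$.*

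**Theorem 2.2.** *Let $A$ be Gaussian and $m\ge r$. If $\xi\in\mathcal R(W)$, then almost surely $\xi$ is the unique minimizer of $(\mathrm P_0)$.*

The quantitative results come from the next lemma. Up to constants its statement is classical; our contribution is the proof in Section 3.3.

**Lemma 2.3.** *Let $A$ be subgaussian, let $V\subseteq\mathbb R^n$ be a fixed subspace of dimension $d$, and let $0<\epsilon\le1$. With probability at least $1-4^de^{-m\epsilon^2/16}$,*
$$\big|\,\|Ax\|^2-\|x\|^2\big|<\epsilon\|x\|^2\qquad\text{for all }x\in V\setminus\{0\}.\tag{1}$$

**Theorem 2.4.** *Let $A$ be subgaussian, $\xi\in\mathcal R(W)$ and $\beta\in(0,1)$. If*
$$m\ge16\big(\ln(1/\beta)+r\ln4\big),\tag{2}$$
*then with probability at least $1-\beta$, $\xi$ is the unique minimizer of $(\mathrm P_0)$.*

**Theorem 2.5.** *Let $A$ be subgaussian, $\xi\in\mathbb R^n$ and $\epsilon,\beta\in(0,1)$. Suppose*
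$$m\ge\frac{16}{\epsilon^2}\big(\ln(4/\beta)+r\ln4\big).\tag{3}$$
*Then with probability at least $1-\beta$, simultaneously for all $\eta$ and $\delta$, every feasible point $x^*$ of $(\mathrm P_\delta)$ satisfies*
$$\|x^*-\xi\|\le\frac{\delta+\|\eta\|}{\sqrt{1-\epsilon}}.\tag{4}$$

These two theorems contain Theorems 2.5 and 2.6 of [1]. To see this, put $\gamma(s)=s^2/6$ in the Gaussian case and $\gamma(s)=s^2/4-s^3/6$ in the Rademacher case. In place of (2) and (3), the hypotheses in [1] are, respectively,
$$m\ge\frac{\ln(2/\beta)+r\ln(12/0.99)}{\gamma(0.99/2)}\qquad\text{and}\qquad m\ge\frac{\ln(4/\beta)+r\ln(12/\epsilon)}{\gamma(\epsilon/2)}.\tag{5}$$
In place of (4), the conclusion there is that a minimizer $x^*$ of $(\mathrm P_\delta)$, which is assumed feasible, satisfies
$$\|x^*-\xi\|\le\Big(1+\frac2{1-\epsilon}\Big)\operatorname{dist}\big(\xi,\mathcal R(W)\big)+\frac{\delta+\|\eta\|}{1-\epsilon}.\tag{6}$$
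For $0<\epsilon<1$ we have $0<\gamma(\epsilon/2)\le\epsilon^2/16$ and $12/\epsilon>4$, so the conditions in (5) imply (2) and (3). Since $\sqrt{1-\epsilon}\ge1-\epsilon$, the bound (4) implies (6).

## 3. Proofs of Main Results

The two Gaussian theorems use the elementary fact that a Gaussian matrix is almost surely injective on a fixed subspace of dimension at most $m$. It is proved as Lemma A.1 in the Appendix.

### 3.1. Proof of Theorem 2.1

The matrices $W$ and $W^\dagger$ are symmetric, commute and have the same range. Hence $q=(I-W)W^\dagger\xi$ lies in $\mathcal R(W)$. It is nonzero because $Wq=\xi-W\xi\neq0$.

Since $m\le r-1$, we can fix an $m$-dimensional subspace $H\subseteq\mathcal R(W)$ orthogonal to $q$. Almost surely $A$ is injective on $H$, and so maps $H$ onto $\mathbb R^m$. Choose $h\in H$ with $Ah=Aq$, and put $v=q-h$. Then $\xi-tv$ is feasible for every $t$, and $q^\top v=\|q\|^2$. For small $t>0$,
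$$J(\xi-tv)=J(\xi)-2t\|q\|^2+t^2J(v)<J(\xi).\qquad\square$$

### 3.2. Proof of Theorem 2.2

Almost surely $A$ is injective on $\mathcal R(W)$, and then $\xi$ is the only feasible point. $\square$

### 3.3. Proof of Lemma 2.3

We may assume $d\ge1$. Put $Q(x)=\|Ax\|^2-\|x\|^2$, and call a nonzero vector $x$ *distorted* if $|Q(x)|\ge\frac34\epsilon\|x\|^2$.

**Step 1: a fixed vector is rarely distorted.** Let $\|x\|=1$. Then $m\|Ax\|^2$ is a sum of $m$ independent copies of $X^2$, where $X=\sum_ja_jx_j$ and the $a_j$ are independent signs or standard normals. In both cases $\mathbb EX^2=1$.

In the expansion of $\mathbb EX^{2k}$, only terms with all exponents even survive. These terms can only increase when signs are replaced by normals, and in the normal case $X$ is itself standard normal. So for $k\ge2$,
$$\frac{\mathbb EX^{2k}}{k!}\le\frac{1\cdot3\cdots(2k-1)}{1\cdot2\cdots k}\le\frac32\cdot2^{k-2}.$$
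Summing the exponential series gives, for $|t|\le1/8$,
$$\mathbb Ee^{tX^2}\le1+t+\frac{3t^2/2}{1-2|t|}\le1+t+2t^2\le e^{t+2t^2}.$$
Thus $\mathbb Ee^{tmQ(x)}\le e^{2mt^2}$. Markov's inequality with $t=\pm\epsilon/8$ yields
$$\Pr[x\text{ is distorted}]\le2e^{m\epsilon^2/32-3m\epsilon^2/32}=2e^{-m\epsilon^2/16}.\tag{7}$$
By homogeneity, (7) holds for every fixed $x\ne0$.

**Step 2: if (1) fails, two whole balls are distorted.** Fix a matrix $A$ for which (1) fails. Diagonalize $Q$ in an orthonormal basis $u_1,\dots,u_d$ of $V$, so that
$$Q(x)=\sum_j\lambda_j(u_j^\top x)^2\quad(x\in V),\qquad|\lambda_1|=\max_j|\lambda_j|\ge\epsilon .$$
Let $x\in V$ lie within distance $1$ of $3u_1$ or of $-3u_1$, and let $\theta$ be the angle between the lines spanned by $x$ and $u_1$. The distance from $\pm3u_1$ to the line spanned by $x$ is $3\sin\theta$, so $\sin\theta\le1/3$. Therefore
$$|Q(x)|\ge|\lambda_1|\,(\cos^2\theta-\sin^2\theta)\,\|x\|^2\ge\tfrac79\,\epsilon\|x\|^2 .$$
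As $7/9>3/4$, the vector $x$ is distorted.

**Step 3: test one random point.** Let $z$ be uniform in the ball $\{x\in V:\|x\|\le4\}$ and independent of $A$. The two unit balls of Step 2 are disjoint and lie in this ball, so they fill a fraction $2\cdot4^{-d}$ of it. Conditioning on $A$ for the first inequality, and on $z$ for the second, we get
$$2\cdot4^{-d}\,\Pr[(1)\text{ fails}]\ \le\ \Pr[z\text{ is distorted}]\ \le\ 2e^{-m\epsilon^2/16}.\tag{8}$$
This proves the lemma. $\square$

### 3.4. Proof of Theorem 2.4

Use Lemma 2.3 with $V=\mathcal R(W)$ and $\epsilon=1$. By (2), the failure probability is at most $4^re^{-m/16}\le\beta$. When (1) holds, $A$ is injective on $\mathcal R(W)$, so $\xi$ is the only feasible point. $\square$

### 3.5. Proof of Theorem 2.5

Use Lemma 2.3 with $V=\mathcal R(W)+\operatorname{span}(\xi)$. By (3), the failure probability is at most $4^{r+1}e^{-m\epsilon^2/16}\le\beta$. Every feasible $x^*$ has $x^*-\xi\in V$. So when (1) holds,
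$$\sqrt{1-\epsilon}\,\|x^*-\xi\|\le\|A(x^*-\xi)\|=\|(Ax^*-b)+\eta\|\le\delta+\|\eta\|.\qquad\square$$

## 4. Numerical Results

The table gives sample sizes for exact recovery from Rademacher measurements with probability $0.9$. The middle row evaluates (2). The other two rows are taken from [1, Table 1]; we ran no new simulations.

| $r$ | 50 | 100 | 150 | 200 |
|---|---|---|---|---|
| Bound of [1] | 3113 | 6152 | 9192 | 12231 |
| Bound (2) | 1146 | 2255 | 3364 | 4473 |
| Empirical value in [1] | 120 | 190 | 280 | 370 |

The shorter proof gains a factor of about $2.7$, although the bound remains far above the empirical values.

## 5. Discussion

### 5.1. Relation to Existing Work

The proof of robust recovery in [1] splits $\xi$ into its projection on $\mathcal R(W)$ and a residual, and controls $A$ on the two parts by separate events. Adjoining $\xi$ to the subspace removes the splitting and the second event. This device is standard in sketched least squares, where the right-hand side is adjoined to the column space; see Sarlós [6] and Woodruff [7, Section 1]. The reduction of exact recovery to injectivity is the one used in [1]. Step 1 is a standard Chernoff bound, and its comparison of signs with normals is the one used by Achlioptas [4].

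The remaining work is the passage from one vector to a subspace. For this, [1] adapts the covering argument of Baraniuk et al. [5, Lemma 5.1]. The two shortest alternatives we know are the following.

*The textbook net argument* [8, Theorem 4.6.1]. Besides a bound like (7), this proof has four parts. It constructs a net as a maximal separated set, counts the net by packing disjoint balls, compares the quadratic form on the net with its supremum, and takes a union bound. Our Step 2 corresponds to the comparison. The other three parts are replaced by the single line (8), which uses a ratio of volumes directly as a probability. The prefactor also drops from $2\cdot9^d$ to $4^d$.

*The variational argument of Zhivotovskiy* [9, Proposition 2]. This is the closest earlier proof. It belongs to the PAC-Bayesian line of work of Catoni and of Oliveira [10], and it too avoids nets by placing a small ball inside a large one. It controls the form only on average over the small ball, and uses a pair of random vectors, exponential moments of bilinear forms, and the variational formula for relative entropy. Centering the ball on an extreme eigenvector gives a bound at every point of the ball, which makes all three unnecessary.

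The ingredients of Steps 2 and 3 have older precedents. Dixon [11] estimated extreme eigenvalues with a random test vector. Enlarging one bad point to a bad cap and then applying Fubini's theorem is the pattern of Szarek's volume-ratio argument [12]. We do not know of an earlier appearance of Steps 2 and 3 in the form given here.

Sharper singular value bounds are available at the cost of longer proofs. In particular, Webb and Lynch-Davies [13] obtain optimal leading constants by a barrier method.

### 5.2. Extension to Other Sensing Matrices

Steps 2 and 3 use nothing about the distribution of $A$ beyond (7). Suppose that a random matrix $A$ and a positive function $\gamma$ satisfy
$$\Pr\Big[\big|\,\|Ax\|^2-1\big|>\epsilon/2\Big]\le2e^{-m\gamma(\epsilon/2)}$$
for every fixed unit vector $x$. A distorted unit vector has deviation greater than $\epsilon/2$, so this bound can replace (7). Then (1) fails with probability at most $4^de^{-m\gamma(\epsilon/2)}$.

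Sections 3.4 and 3.5 now give the conclusions of Theorems 2.4 and 2.5 under the conditions (5), taking $\epsilon=0.99$ for exact recovery. This covers every choice of $\gamma$, and the further ensembles mentioned in [1, Remark 2.7]. Likewise, by Lemma A.1, Theorems 2.1 and 2.2 hold whenever the entries of $A$ have a joint density.

### 5.3. Role of $\mathcal R(W)$

The distance from $\xi$ to $\mathcal R(W)$ is absent from (4) because feasibility already accounts for it. On the event used in Section 3.5, the existence of a feasible point forces
$$\operatorname{dist}\big(\xi,\mathcal R(W)\big)\le\frac{\delta+\|\eta\|}{\sqrt{1-\epsilon}}.$$
Conversely, on the same event, the projection of $\xi$ onto $\mathcal R(W)$ is feasible as soon as
$$\delta\ge\|\eta\|+\sqrt{1+\epsilon}\,\operatorname{dist}\big(\xi,\mathcal R(W)\big).$$
A mismatch between signal and denoiser therefore affects how large $\delta$ must be, but adds no separate term to the error.

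## Appendix A. Auxiliary Result

**Lemma A.1.** *Suppose the entries of $A$ have a joint density, and let $H\subseteq\mathbb R^n$ be a fixed subspace of dimension $k\le m$. Then $A$ is almost surely injective on $H$.*

*Proof.* Assume $k\ge1$, and let the columns of $U\in\mathbb R^{n\times k}$ be an orthonormal basis of $H$. The determinant of the top $k\times k$ block of $AU$ is a polynomial in the entries of $A$. It is not the zero polynomial, since it equals $1$ when the first $k$ rows of $A$ form $U^\top$. The zero set of a nonzero polynomial has Lebesgue measure zero, by Fubini's theorem and induction on the number of variables. Hence $AU$ has rank $k$ almost surely. $\square$

## References

[1] R. G. Gavaskar, C. D. Athalye, K. N. Chaudhury, On exact and robust recovery for plug-and-play compressed sensing, arXiv:2207.13031 (2022).

[2] S. V. Venkatakrishnan, C. A. Bouman, B. Wohlberg, Plug-and-play priors for model based reconstruction, Proc. IEEE GlobalSIP (2013) 945–948.

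[3] A. M. Teodoro, J. M. Bioucas-Dias, M. A. T. Figueiredo, A convergent image fusion algorithm using scene-adapted Gaussian-mixture-based denoising, IEEE Trans. Image Process. 28 (2019) 451–463.

[4] D. Achlioptas, Database-friendly random projections, Proc. ACM PODS (2001) 274–281.

[5] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008) 253–263.

[6] T. Sarlós, Improved approximation algorithms for large matrices via random projections, Proc. IEEE FOCS (2006) 143–152.

[7] D. P. Woodruff, Sketching as a tool for numerical linear algebra, Found. Trends Theor. Comput. Sci. 10 (2014) 1–157.

[8] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[9] N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, arXiv:2108.08198 (version of May 2022).

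[10] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016) 1175–1194.

[11] J. D. Dixon, Estimating extremal eigenvalues and condition numbers of matrices, SIAM J. Numer. Anal. 20 (1983) 812–814.

[12] S. J. Szarek, On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$, Bull. Acad. Polon. Sci. 26 (1978) 691–694.

[13] M. Webb, M. Lynch-Davies, Sharp tail bounds for the extreme singular values of sub-Gaussian matrices, arXiv:2612.40048.
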